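\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\lVert{#1}\right\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\title{A Correction to and Sharpening of a Convergence Theorem for Compositions of Contractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of [C. Griffin, arXiv:2012.05985] asserts that compositions of contractions converge to the limit of their fixed points whenever the product of the contraction constants is zero. We show that this is false and determine what must be added. We give the $k$th map an averaging parameter $\theta_k\in[0,1]$, where $\theta_k=1$ is Griffin's hypothesis, and suppose that its fixed point is within $\epsilon_k\to0$ of the limit. In every Banach space of dimension at least two, all such compositions converge if the (positive) constants have product zero and a discounted sum built from the modulus of smoothness tends to zero. The converse holds when $\epsilon_k/(1-\theta_k)$ is monotone up to a constant factor, and with no restriction under Griffin's hypothesis. Under a similar monotonicity assumption, we find the worst-case error after $n$ steps up to a factor independent of the space. We also characterize the parameters for which convergence of the fixed points is enough.
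\end{abstract}

\section{Introduction}
This note concerns the orbits $x_k=f_k(x_{k-1})$ of a sequence of contractions whose constants may tend to one. Such orbits arise in the peer-pressure model of Semonsen et al.\ \cite{SGSR18}, where:
\begin{equation}
f_k(x)=(\mathbf S+\rho_k\mathbf D)^{-1}(\mathbf Sx^++\rho_k\mathbf Ax).
\label{eqn:Model}
\end{equation}
Here $\mathbf A$ is the adjacency matrix of a connected, undirected, weighted graph, $\mathbf D$ is its degree matrix, $\mathbf S=\operatorname{diag}(s_i)$ records stubbornness, $x^+$ lists the preferred opinions, and $\rho_k$ is the pressure. As $\rho_k\to\infty$, the fixed points tend to the consensus $x^*=\big(\sum_i s_ix_i^+/\sum_i s_i\big)\mathbf 1$ \cite[Theorem 1]{SGSR18}. Griffin \cite{G20} observed that the orbits need not follow them, and proposed the following remedy.

\begin{claim}[Theorem 3.1 of \cite{G20}]\label{claim}
Let $f_k$ be self-maps of a Banach space $X$ with fixed points $x_k^*$ and constants $0\le\alpha_k<1$ such that:
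\begin{equation}
\norm{f_k(x)-x_k^*}\le\alpha_k\norm{x-x_k^*}\qquad\forall x\in X.
\label{eqn:Quasi}
\end{equation}
If $x_k^*\to x^*$ and $\prod_k\alpha_k=0$, then every orbit converges to $x^*$.
\end{claim}

We assume $0<\alpha_k<1$ throughout, since a zero constant can always be increased. Write $w_{k,n}=\alpha_k\cdots\alpha_n$ and $w_{n+1,n}=1$. The standard estimate for this problem is:
\begin{equation}
\norm{x_n-x_n^*}\le w_{1,n}\norm{x_0-x_1^*}+\sum_{k=2}^nw_{k,n}\norm{x_k^*-x_{k-1}^*}.
\label{eqn:Drift}
\end{equation}
It follows from \eqref{eqn:Quasi} and the triangle inequality. It underlies the argument in \cite{G20} and the tracking bound of Bernstein and Dall'Anese \cite[Theorem 1]{BD18}. When $\prod_k\alpha_k=0$, it gives convergence if the increments of the fixed points are summable or are $o(1-\alpha_k)$ (cf.\ \cite{Xu02}). Bounds of this type are tight for fixed points that escape along a line \cite{MBD20,HSG24}, but those examples do not address convergent fixed points.

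We ask how quickly the fixed points must converge. We do so for a scale of hypotheses that includes \eqref{eqn:Quasi}. Given $\theta_k\in[0,1]$, call the maps $f_k$ \emph{admissible} if:
\begin{equation}
\norm{f_k(x)-x_k^*-\alpha_k(1-\theta_k)(x-x_k^*)}\le\alpha_k\theta_k\norm{x-x_k^*}\qquad\forall x\in X.
\label{eqn:Admissible}
\end{equation}
This implies \eqref{eqn:Quasi}, and is identical to it when $\theta_k=1$. Smaller values describe averaged maps. For instance, if $f$ satisfies \eqref{eqn:Quasi} with constant $\alpha'$ and $0\le\lambda<1$, then $\lambda I+(1-\lambda)f$ is admissible with:
\begin{equation}
\alpha=\lambda+(1-\lambda)\alpha',\qquad 1-\theta=\lambda/\alpha.
\label{eqn:Relax}
\end{equation}
In Hilbert space, a gradient step of size $1/L$ on an $L$-smooth, $\mu$-strongly convex function ($0<\mu<L$) is admissible with $\alpha=1-\mu/L$ and $\theta=1/2$.

Averaging is known to help in particular settings. Suzuki \cite{Su07} showed that it removes the regularity conditions on the parameters of Halpern's iteration when the norm is uniformly G\^ateaux differentiable. Simonetto \cite{Si17} gave drift bounds for time-varying averaged maps. Hendrickx and Rabbat \cite{HR20} found a square-root dependence on the condition number in Euclidean problems whose minimizers lie in a fixed ball. We know of no earlier necessary and sufficient condition for the class \eqref{eqn:Admissible} in a general Banach space.

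Theorem \ref{thm:Criterion} gives such a condition in every space of dimension at least two, with a monotonicity assumption for necessity. To see the gain over \eqref{eqn:Drift}, let $\alpha_k=k/(k+1)$ and suppose only that $\norm{x_k^*-x^*}\le k^{-\beta}$. Then \eqref{eqn:Drift} requires $\beta>1$. For constant $\theta_k\in(0,1)$ in $L^s$, $1\le s<\infty$, the exact requirement is $\beta>1/\min(s,2)$.

Three ideas in the proof come from elsewhere. Comparison with an arbitrary reference path is standard in online optimization \cite{Z03}. Smoothness of the norm was used to sum iteration errors by Reich \cite{R78}. The two functionals in Lemma \ref{lem:Oscillate} are those in the proof of Lindenstrauss's duality formula \cite{L63}.

Section \ref{sec:Counter} disproves Claim \ref{claim}, Section \ref{sec:Theorem} proves its replacement, and Section \ref{sec:Resolution} returns to the examples.

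\section{Counter-Examples to Convergence}\label{sec:Counter}
Take the two-agent system of \cite{G20}, in which $\mathbf S=\mathbf D=\mathbf I_2$ and $\mathbf A$ exchanges the coordinates. Then $\alpha_k=\rho_k/(1+\rho_k)$. Let $\rho_k=k$ for even $k$ and $\rho_k=k^2$ for odd $k$, so that $\rho_k\to\infty$ and $\prod_k\alpha_k=0$. Let $d_k$ be the difference between the two opinions, and let $d^+\ne0$ be the difference between the preferred opinions. Since $d_k=(1-\alpha_k)d^+-\alpha_kd_{k-1}$, the quantity $z_k=(-1)^kd_k-d^+$ satisfies:
\begin{displaymath}
z_k=\alpha_kz_{k-1}+(1-\alpha_k)\big((-1)^k-1\big)d^+.
\end{displaymath}
The last term is summable, so $z_k\to0$ by dominated convergence. Thus $(-1)^kd_k\to d^+$, and there is no consensus. This refutes Claim \ref{claim}. It also refutes Theorem 4.1 of \cite{G20} if non-monotone pressure is allowed, as it is in the wording of that theorem. (This system is a Halpern iteration. Suzuki \cite{Su09} showed earlier that such iterations can fail with vanishing, non-summable parameters.)

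A scalar example isolates the difficulty. Let:
\begin{equation}
f_k(x)=\frac{(-1)^k-kx}{k+1},\qquad \alpha_k=\frac{k}{k+1},\qquad x_k^*=\frac{(-1)^k}{2k+1}.
\label{eqn:Scalar}
\end{equation}
The hypotheses of Claim \ref{claim} hold with $x^*=0$, yet the orbit of $x_0=1$ is $x_k=(-1)^k$. The proof in \cite{G20} needs the terms of the sum in \eqref{eqn:Drift} to be uniformly $o(1/n)$. Here each of them exceeds $1/(n+1)$.

\section{A Sharp Convergence Theorem}\label{sec:Theorem}
From now on, $X$ is a real Banach space of dimension at least two. Its modulus of smoothness is:
\begin{displaymath}
\rho_X(t)=\sup\left\{\tfrac12\big(\norm{b+v}+\norm{b-v}\big)-1:\norm b=1,\ \norm v=t\right\}.
\end{displaymath}
This function is convex and nondecreasing, and for $t\ge0$:
\begin{equation}
\sqrt{1+t^2}-1\le\rho_X(t)\le t,\qquad \rho_X(2t)\le22\rho_X(t).
\label{eqn:Modulus}
\end{equation}
The first inequality is an equality in Hilbert space. See \cite{L63} and \cite[Section 1.e]{LT79}; the constant $22$ is checked in Appendix \ref{sec:Doubling}. Define:
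\begin{displaymath}
\omega_k(t)=\theta_k(1-\theta_k)\,\rho_X\!\left(\frac{t}{1-\theta_k}\right)\quad\text{if }\theta_k<1,
\qquad \omega_k(t)=t\quad\text{if }\theta_k=1.
\end{displaymath}
Each $\omega_k$ is convex and nondecreasing, with $0\le\omega_k(t)\le\theta_kt$ and $\omega_k(2t)\le22\omega_k(t)$.

A sequence $\tau_k\in(0,\infty]$ is \emph{$\Lambda$-monotone} if $\hat\tau_k\le\tau_k\le\Lambda\hat\tau_k$ for some nonincreasing or nondecreasing sequence $\hat\tau_k$. A positive number divided by zero is $\infty$.

\begin{theorem}\label{thm:Criterion}
Fix $x^*\in X$, $\alpha_k\in(0,1)$, $\theta_k\in[0,1]$ and positive numbers $\epsilon_k\to0$. Suppose that:
\begin{equation}
\prod_{k=1}^\infty\alpha_k=0\qquad\text{and}\qquad S_n:=\sum_{k=1}^nw_{k,n}\,\omega_k(\epsilon_k)\longrightarrow0.
\label{eqn:Criterion}
\end{equation}
Then every orbit of every admissible sequence with $\norm{x_k^*-x^*}\le\epsilon_k$ converges to $x^*$.

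Conversely, suppose $\epsilon_k/(1-\theta_k)$ is $\Lambda$-monotone for some $\Lambda$ and \eqref{eqn:Criterion} fails. Then some admissible sequence of affine contractions with $\norm{x_k^*-x^*}\le\epsilon_k$ has an orbit that does not converge to $x^*$.
\end{theorem}

The monotonicity assumption is automatic if $\theta_k\equiv1$. It also holds whenever $\epsilon_k$ is nonincreasing and $\sup_k\theta_k<1$.

The quantitative version lets the fixed points scatter about a moving reference path. For $e=(e_1,\dots,e_n)$ with positive entries, put:
\begin{displaymath}
N(e)=\inf\Big\{R>0:\sum_{k=1}^n\omega_k(e_k/R)\le1\Big\}.
\end{displaymath}

\begin{theorem}\label{thm:Rate}
Fix $\alpha_k\in(0,1)$, $\theta_k\in[0,1]$, $\epsilon_k>0$ and $\sigma_k\ge0$ for $k\le n$. Let $E_n$ be the supremum of $\norm{x_n-u_n}$ over all orbits of admissible maps and all paths $u_0,\dots,u_n$ such that:
\begin{displaymath}
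u_0=x_0,\qquad\norm{u_k-u_{k-1}}\le\sigma_k,\qquad\norm{x_k^*-u_k}\le\epsilon_k.
\end{displaymath}
Put:
\begin{displaymath}
H_n=\sum_{k=1}^n\big(w_{k,n}\sigma_k+(w_{k+1,n}-w_{k,n})\epsilon_k\big),\qquad
N_n=N(w_{1,n}\epsilon_1,\dots,w_{n,n}\epsilon_n).
\end{displaymath}
Then $E_n\le H_n+3N_n$. If $w_{k,n}\epsilon_k/(1-\theta_k)$ is $\Lambda$-monotone in $k$, then also $E_n\ge c\,(H_n+N_n)$, where $c>0$ depends only on $\Lambda$.
\end{theorem}

We first treat a problem without the factors $\alpha_k$. In any normed space, call $y$ a \emph{$\theta$-image} of $x$ if:
\begin{displaymath}
\norm{y-(1-\theta)x}\le\theta\norm x.
\end{displaymath}
In that case $\norm y\le\norm x$, and $y$ is also a $\theta'$-image of $x$ for $\theta\le\theta'\le1$. Every point is a $\theta$-image of itself. Moreover:
\begin{equation}
y\text{ is a $\theta$-image of }x\iff y=Tx\text{ for a linear $T$ with }\norm{T-(1-\theta)I}\le\theta.
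\label{eqn:Linear}
\end{equation}
For the forward implication with $x\ne0$, choose a functional $\phi$ with $\phi(x)=1$ and $\norm\phi=1/\norm x$, and set $Tz=(1-\theta)z+\phi(z)(y-(1-\theta)x)$. For $x=0$, take $T=I$.

A \emph{chain} with centers $q_1,\dots,q_n$ is a sequence $y_0=0,y_1,\dots,y_n$ in $X$ such that $y_k-q_k$ is a $\theta_k$-image of $y_{k-1}-q_k$. By \eqref{eqn:Linear}, the endpoints of such chains are exactly the vectors:
\begin{equation}
y_n=\sum_{k=1}^n(P_{k+1}-P_k)q_k,\qquad P_k=T_n\cdots T_k,\quad P_{n+1}=I,\quad\norm{T_k-(1-\theta_k)I}\le\theta_k.
\label{eqn:Endpoint}
\end{equation}
Let $W(e)$ be the supremum of $\norm{y_n}$ over chains with $\norm{q_k}\le e_k$. Both $W$ and $N$ are positively homogeneous. Since a chain may stay where it is, $\norm{y_k}\le W(e)$ for every $k\le n$.

\begin{lemma}\label{lem:Upper}
$W(e)\le3N(e)$.
\end{lemma}
\begin{proof}
By homogeneity, it suffices to show that $\sum_k\omega_k(e_k)\le1$ implies $W(e)\le3$. This follows by induction once we show, for $R\ge1$, that $\norm{y_{k-1}}\le R$ implies $\norm{y_k}\le R+2\omega_k(e_k)$.

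Write $\theta=\theta_k$ and $q=q_k$. Then $\norm{y_k}\le F(y_{k-1})$, where:
\begin{displaymath}
F(y)=\norm{(1-\theta)y+\theta q}+\theta\norm{y-q}.
\end{displaymath}
As $F$ is convex, we need only bound it when $\norm y=R$. If $\theta=1$, then $F(y)\le R+2e_k$. Otherwise let $v=q/(1-\theta)$, so that:
\begin{displaymath}
(1-\theta)y+\theta q=(1-\theta)^2y+\theta(1-\theta)(y+v),\qquad y-q=\theta y+(1-\theta)(y-v).
\end{displaymath}
These identities and the convexity of $\omega_k$ give:
\begin{displaymath}
F(y)\le R+\theta(1-\theta)\big(\norm{y+v}+\norm{y-v}-2R\big)\le R+2R\,\omega_k(e_k/R)\le R+2\omega_k(e_k).\qedhere
\end{displaymath}
\end{proof}

The reverse inequality is harder, because the directions that nearly attain $\rho_X(t)$ may change with $t$. We work in $X^*$. The next three lemmas show how a moving functional bounds $W$ from below, how to make it oscillate at one scale, and how to turn it toward the direction needed at the next scale.

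\begin{lemma}\label{lem:Dual}
For $1\le k\le n$, let $\zeta_k\in X^*$ be a $\theta_k$-image of $\xi_k\in X^*$, and suppose $\norm{\xi_n}\le1$. Put $J=\sum_{k=2}^n\norm{\zeta_k-\xi_{k-1}}$. Then:
\begin{displaymath}
\sum_{k=1}^ne_k\norm{\xi_k-\zeta_k}\le(1+J)\,W(e).
\end{displaymath}
\end{lemma}
\begin{proof}
Fix $\delta>0$. Choose $q_k$ with $\norm{q_k}\le e_k$ and $(\xi_k-\zeta_k)(q_k)\ge e_k\norm{\xi_k-\zeta_k}-\delta$. Given $y_{k-1}$, the permitted values of $y_k$ form a ball. Choose $y_k$ so that $\xi_k(y_k)$ is within $\delta$ of its supremum on that ball. Then:
\begin{align*}
\xi_k(y_k)+\delta&\ge\xi_k(q_k)+(1-\theta_k)\xi_k(y_{k-1}-q_k)+\theta_k\norm{\xi_k}\norm{y_{k-1}-q_k}\\
&\ge\xi_k(q_k)+\zeta_k(y_{k-1}-q_k)\\
&\ge\zeta_k(y_{k-1})+e_k\norm{\xi_k-\zeta_k}-\delta.
\end{align*}
We have $\zeta_1(y_0)=0$, and $\zeta_k(y_{k-1})\ge\xi_{k-1}(y_{k-1})-\norm{\zeta_k-\xi_{k-1}}W(e)$ for $k\ge2$. Sum over $k$, use $\xi_n(y_n)\le W(e)$, and let $\delta\to0$.
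\end{proof}

\begin{lemma}\label{lem:Oscillate}
Let $0<t\le1/16$. There are a number $a\ge\rho_X(t)/t$ and a nonempty set $Z=-Z$ of unit functionals with the following property. For every $\xi\in Z$ and $\theta\in[0,1]$, there are $\psi,\xi'\in Z$ such that:
\begin{displaymath}
\norm{\psi-\xi}\ge a/8,\qquad\norm{(1-\theta)\xi+\theta\psi-\xi'}\le4\theta(1-\theta)at.
\end{displaymath}
\end{lemma}
\begin{proof}
Since $\rho_X(t)>0$, there are $b,v$ with $\norm b=1$, $\norm v=t$ and $\norm{b+v}+\norm{b-v}-2\ge\rho_X(t)$. Let $\phi_\pm$ be unit functionals with $\phi_\pm(b\pm v)=\norm{b\pm v}$, and put $a=\norm{\phi_+-\phi_-}\le2$. Then:
\begin{displaymath}
at\ge(\phi_+-\phi_-)(v)\ge\rho_X(t)+\big(1-\phi_+(b)\big)+\big(1-\phi_-(b)\big).
\end{displaymath}
Hence $a\ge\rho_X(t)/t$ and $\phi_\pm(b)\ge1-at\ge1/2$.

For $s\in[0,1]$, let $\phi_s=(1-s)\phi_-+s\phi_+$ and $g(s)=\norm{\phi_s}$. The function $g$ is convex with values in $[1-at,1]$. It is therefore $4at$-Lipschitz on $[\frac14,\frac34]$. Define:
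\begin{displaymath}
Z=\{\pm\phi_s/g(s):\tfrac14\le s\le\tfrac34\}.
\end{displaymath}
By symmetry, assume $\xi=\phi_s/g(s)$. Choose $s'\in[\frac14,\frac34]$ with $|s-s'|=\frac14$, and let $\psi=\phi_{s'}/g(s')$. Normalization moves each of $\phi_s,\phi_{s'}$ by at most $at$, so $\norm{\psi-\xi}\ge a/4-2at\ge a/8$.

Put $\mu=(1-\theta)/g(s)$, $\mu'=\theta/g(s')$ and $s''=(\mu s+\mu's')/(\mu+\mu')$. Then $\zeta=(1-\theta)\xi+\theta\psi$ equals $(\mu+\mu')\phi_{s''}$, so $\xi'=\zeta/\norm\zeta$ lies in $Z$. Finally:
\begin{align*}
\norm{\zeta-\xi'}=1-\norm\zeta&=\mu\big(g(s)-g(s'')\big)+\mu'\big(g(s')-g(s'')\big)\\
&\le\frac{2at\,\mu\mu'}{\mu+\mu'}=\frac{2at\,\theta(1-\theta)}{(1-\theta)g(s')+\theta g(s)}\le4\theta(1-\theta)at.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:Turn}
Let $\xi,\chi$ be unit functionals, and let $\nu_1,\dots,\nu_m\in[0,1]$ have sum $M\ge1$. There are functionals $\Phi_0=\xi,\Phi_1,\dots,\Phi_m$ such that $\Phi_i$ is a $\nu_i$-image of $\Phi_{i-1}$, and $\Phi_m$ is within $10M^{-1/3}$ of $\chi$ or of $-\chi$.
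\end{lemma}
\begin{proof}
Choose $z\in X^{**}$ with $\norm z=z(\chi)=1$. Replacing $(z,\chi)$ by $(-z,-\chi)$ if necessary, assume $z(\xi)\ge0$. Let $h=M^{-1/3}\le1$ and $Y_0=\xi+h\chi$. Let $Y_i$ be the positive multiple of $Y_{i-1}+\nu_ih\chi$ with:
\begin{displaymath}
\norm{Y_i}=\frac{\norm{Y_{i-1}+\nu_ih\chi}+\nu_i\norm{Y_{i-1}-h\chi}}{1+\nu_i}\ge\norm{Y_{i-1}}.
\end{displaymath}
The recursion expresses $Y_i$ as $A_i\xi+B_i\chi$ with $A_i,B_i>0$. It is well defined because $z(Y_{i-1}+\nu_ih\chi)\ge B_{i-1}>0$.

Put $\Phi_i=Y_i-h\chi$ and $\vartheta_i=\nu_i/(1+\nu_i)\le\nu_i$. Then:
\begin{displaymath}
\norm{\Phi_i-(1-\vartheta_i)\Phi_{i-1}}=\norm{Y_i-\frac{Y_{i-1}+\nu_ih\chi}{1+\nu_i}}=\vartheta_i\norm{\Phi_{i-1}}.
\end{displaymath}
Thus $\Phi_i$ is a $\nu_i$-image of $\Phi_{i-1}$, and $\norm{\Phi_i}\le1$. It follows that $1-h\le\norm{Y_i}\le1+h$ and $B_i\le z(Y_i)\le2$.

Step $i$ multiplies the ratio $B/A$ by $1+\nu_ih/B_{i-1}\ge1+\nu_ih/2$. Since $B_0/A_0=h$, we get $B_m/A_m\ge Mh^2/2=1/(2h)$. Hence $A_m\le4h$ and $|B_m-1|\le A_m+h\le5h$. Therefore $\norm{\Phi_m-\chi}\le A_m+|B_m-1|+h\le10h$.
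\end{proof}

\begin{lemma}\label{lem:Lower}
If $\tau_k=e_k/(1-\theta_k)$ is $\Lambda$-monotone, then $W(e)\ge c_\Lambda N(e)$, where $c_\Lambda>0$ depends only on $\Lambda$.
\end{lemma}
\begin{proof}
We may assume $N(e)>0$ and rescale so that $N(e)=1$. Then $\sum_k\omega_k(e_k)=1$. Fix $j_0\ge4$, depending only on $\Lambda$, such that:
\begin{equation}
\sum_{j>j_0}(2^{j/2}+1)\,\Lambda\,2^{1-j}\le\tfrac12.
\label{eqn:Waste}
\end{equation}
Define the \emph{level} of $k$ as the least $j\ge j_0$ with $2^{-j}\le\hat\tau_k$. By monotonicity, each level is an interval of indices. Let $a_j$ and $Z_j$ be given by Lemma \ref{lem:Oscillate} with $t=2^{-j}$. If $k$ has level $j$, then:
\begin{equation}
(1-\theta_k)2^{-j}\le e_k,\qquad\omega_k(e_k)\le C\,\theta_ke_ka_j,
\label{eqn:Level}
\end{equation}
where $C$ depends only on $\Lambda$. The first inequality holds because $2^{-j}\le\tau_k$. For $j>j_0$, the second follows from $\omega_k(e_k)=\theta_ke_k\rho_X(\tau_k)/\tau_k$, the bounds $2^{-j}\le\tau_k\le\Lambda2^{1-j}$, and the doubling inequality in \eqref{eqn:Modulus}. For $j=j_0$, it follows from $\omega_k(e_k)\le\theta_ke_k$ and the lower bound in \eqref{eqn:Modulus}.

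We construct the functionals of Lemma \ref{lem:Dual} in the order $k=n,n-1,\dots,1$, starting from any unit functional. Step $k$ replaces the current functional $\xi_k$ by a $\theta_k$-image $\zeta_k$. Between steps we may \emph{jump} to any other functional, and $J$ is at most the total length of the jumps. The current functional will have norm one whenever a level begins. We treat level $j$ as follows.
\begin{enumerate}
\item If $j=j_0$, jump into $Z_j$. This jump has length at most $2$.

\item If $j>j_0$ and the $\theta_k$ of the level have sum less than $2^{j/2}$, keep the functional unchanged throughout the level.

\item If $j>j_0$ and that sum is at least $2^{j/2}$, take the shortest initial run of steps whose $\theta_k$ have sum at least $2^{j/2}$. Use these steps to approach $Z_j=-Z_j$ by Lemma \ref{lem:Turn}, and then jump into $Z_j$. This jump has length at most $10\cdot2^{-j/6}$.
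\end{enumerate}
These jumps have total length at most $2+10\sum_{j\ge5}2^{-j/6}<60$.

In cases 1 and 3, call the remaining steps of the level \emph{active}. At an active step we have $\xi_k\in Z_j$. Take $\psi$ and $\xi'$ from Lemma \ref{lem:Oscillate}, set $\zeta_k=(1-\theta_k)\xi_k+\theta_k\psi$, and jump to $\xi'\in Z_j$. With $\gamma_k=\theta_ke_ka_j$, that lemma and \eqref{eqn:Level} give:
\begin{displaymath}
e_k\norm{\xi_k-\zeta_k}\ge\gamma_k/8,\qquad\norm{\zeta_k-\xi'}\le4\gamma_k.
\end{displaymath}
Let $\Gamma$ be the sum of $\gamma_k$ over the active steps. Then $J\le60+4\Gamma$, and Lemma \ref{lem:Dual} yields:
\begin{equation}
W(e)\ge\frac{\Gamma}{8(61+4\Gamma)}.
\label{eqn:Gamma}
\end{equation}

It remains to bound $\Gamma$ from below. In a level $j>j_0$, the $\theta_k$ of the inactive steps have sum at most $2^{j/2}+1$, and $\omega_k(e_k)\le\theta_k\tau_k\le\theta_k\Lambda2^{1-j}$. By \eqref{eqn:Waste}, the inactive steps contribute at most $1/2$ to $\sum_k\omega_k(e_k)=1$. Thus $\Gamma\ge1/(2C)$ by \eqref{eqn:Level}. The right side of \eqref{eqn:Gamma} increases with $\Gamma$, so the lemma follows.
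\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Rate}]
By \eqref{eqn:Linear}, any orbit of admissible maps is also an orbit of affine maps:
\begin{equation}
x\mapsto x_k^*+\alpha_kT_k(x-x_k^*),\qquad\norm{T_k-(1-\theta_k)I}\le\theta_k.
\label{eqn:Affine}
\end{equation}
Conversely, all maps \eqref{eqn:Affine} are admissible contractions. Put $v_k=x_k^*-u_k$. Then:
\begin{displaymath}
x_k-u_k=\alpha_kT_k(x_{k-1}-u_{k-1})+\alpha_kT_k(u_{k-1}-u_k)+(1-\alpha_k)v_k+\alpha_k(I-T_k)v_k.
\end{displaymath}
Iterating from $x_0=u_0$, with $P_k$ as in \eqref{eqn:Endpoint}, gives:
\begin{equation}
x_n-u_n=\sum_{k=1}^n\Big(w_{k,n}P_k(u_{k-1}-u_k)+(w_{k+1,n}-w_{k,n})P_{k+1}v_k\Big)+\sum_{k=1}^n(P_{k+1}-P_k)w_{k,n}v_k.
\label{eqn:Main}
\end{equation}
Since $\norm{P_k}\le1$, the first sum has norm at most $H_n$. By \eqref{eqn:Endpoint}, the supremum of the norm of the second is $W(e)$, where $e_k=w_{k,n}\epsilon_k$. Hence:
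\begin{displaymath}
W(e)-H_n\le E_n\le W(e)+H_n.
\end{displaymath}
Taking $T_k=I$, $u_{k-1}-u_k=\sigma_kb$ and $v_k=\epsilon_kb$ for a unit vector $b$ shows that $E_n\ge H_n$. Thus $3E_n\ge W(e)+H_n$. Lemmas \ref{lem:Upper} and \ref{lem:Lower} now give both bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Criterion}]
Assume \eqref{eqn:Criterion}, so that $w_{k,n}\to0$ for each fixed $k$. Apply Theorem \ref{thm:Rate} with $u_k=x^*$ for $k\ge1$, $\sigma_1=\norm{x_0-x^*}$, and $\sigma_k=0$ for $k\ge2$. The weights $w_{k+1,n}-w_{k,n}$ are positive with sum at most one, and $\epsilon_k\to0$, so $H_n\to0$. For each fixed $i\ge0$, convexity and doubling give:
\begin{displaymath}
\sum_{k=1}^n\omega_k(2^iw_{k,n}\epsilon_k)\le22^iS_n\longrightarrow0.
\end{displaymath}
Hence $N_n\le2^{-i}$ for large $n$. Therefore $x_n\to x^*$.

We turn to the converse. If $\prod_k\alpha_k>0$, use $f_k(x)=x^*+\alpha_k(x-x^*)$ and $x_0\ne x^*$. So assume that the product vanishes and $\limsup_nS_n>0$.

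Call an interval of indices $[l,m]$ a \emph{window} if $w_{l,m}\ge1/2$, and call $\sum_{k=l}^m\omega_k(\epsilon_k)$ its weight. Let $\delta_r$ be the supremum of the weights of windows with $l\ge r$, or zero if there are none. For each $i\ge0$, the indices $k\in[r,n]$ with $2^{-i-1}<w_{k,n}\le2^{-i}$ form an interval. Without its last index, this interval is a window or is empty. Summing over $i$ and using $\omega_k(\epsilon_k)\le\epsilon_k$, we obtain for every $r$:
\begin{displaymath}
\limsup_{n\to\infty}S_n\le2\Big(\delta_r+\sup_{k\ge r}\epsilon_k\Big).
\end{displaymath}
Consequently, there are $\delta\in(0,1]$ and infinitely many disjoint windows of weight at least $\delta$.

On such a window, convexity gives $N(\epsilon_l,\dots,\epsilon_m)\ge\delta$, where $N$ is formed with $\theta_l,\dots,\theta_m$. By Lemma \ref{lem:Lower}, there are operators $T_k$ and centers $q_k$ with $\norm{q_k}\le\epsilon_k/2$, for $l\le k\le m$, whose endpoint \eqref{eqn:Endpoint} has norm at least $c_\Lambda\delta/4$. For these $k$, put $x_k^*=x^*+q_k/w_{k,m}$ and define $f_k$ by \eqref{eqn:Affine}. Then $\norm{x_k^*-x^*}\le\epsilon_k$. Outside the chosen windows, take $x_k^*=x^*$ and $T_k=I$.

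For any orbit, apply \eqref{eqn:Main} from time $l-1$ to time $m$, with $u_{l-1}=x_{l-1}$ and $u_k=x^*$ for $k\ge l$. This gives:
\begin{displaymath}
\norm{x_m-x^*}\ge c_\Lambda\delta/4-\norm{x_{l-1}-x^*}-\sup_{k\ge l}\epsilon_k.
\end{displaymath}
Since $l$ can be arbitrarily large, no orbit converges to $x^*$.
\end{proof}

\section{Resolution of the Counter-Examples}\label{sec:Resolution}
We can now say exactly when the conclusion of Claim \ref{claim} holds. Neither part of the next statement needs a monotonicity assumption. The second part is elementary, and amounts to the observation that \eqref{eqn:Drift} is always attained.

\begin{corollary}[Corrected form of Theorem 3.1 of \cite{G20}]\label{cor:Corrected}
Let $\dim X\ge2$, and fix $\alpha_k\in(0,1)$ with $\prod_k\alpha_k=0$.
\begin{enumerate}
\item Fix $\theta_k\in[0,1]$. The condition $x_k^*\to x^*$ forces every orbit of every admissible sequence to converge to $x^*$ if and only if:
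\begin{displaymath}
\sup_n\sum_{k=1}^nw_{k,n}\theta_k<\infty.
\end{displaymath}
\item Fix points $x_k^*\to x^*$. Every orbit of every sequence satisfying \eqref{eqn:Quasi} converges to $x^*$ if and only if:
\begin{displaymath}
\sum_{k=2}^nw_{k,n}\norm{x_k^*-x_{k-1}^*}\longrightarrow0.
\end{displaymath}
\end{enumerate}
\end{corollary}
\begin{proof}
For the first part, suppose the supremum is finite. Then $S_n\le\sum_kw_{k,n}\theta_k\epsilon_k\to0$ for every positive null sequence $\epsilon_k$, and Theorem \ref{thm:Criterion} applies.

If it is infinite, choose $0=n_0<n_1<\cdots$ with $\sum_{k\le n_i}w_{k,n_i}\theta_k\ge1/\rho_X(1/i)$ for $i\ge1$. Set $\epsilon_k=1/i$ for $n_{i-1}<k\le n_i$. Apply Theorem \ref{thm:Criterion} with the parameters $\theta_k/2$, which define a smaller class of maps. The sequence $\epsilon_k/(1-\theta_k/2)$ is $2$-monotone. By convexity, the corresponding functions satisfy $\omega_k(t)\ge\theta_k\rho_X(t)/2$. Hence $S_{n_i}\ge1/2$, and convergence fails.

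For the second part, sufficiency is \eqref{eqn:Drift}. For necessity, choose unit vectors $b_k$ with $x_k^*-x_{k+1}^*=\norm{x_k^*-x_{k+1}^*}b_k$, and define:
\begin{displaymath}
f_k(x)=x_k^*+\alpha_k\norm{x-x_k^*}b_k.
\end{displaymath}
Then $\norm{x_k-x_{k+1}^*}=\norm{x_k-x_k^*}+\norm{x_k^*-x_{k+1}^*}$ for $k\ge1$. Thus \eqref{eqn:Drift} is an equality for every $n$.
\end{proof}

In both examples of Section \ref{sec:Counter}, $w_{k,n}\ge k/(n+1)$ and the increments of the fixed points have order $1/k$. The sum in \eqref{eqn:Drift} therefore stays away from zero. For nondecreasing pressure this cannot happen. Each coordinate of the fixed point of \eqref{eqn:Model} is a rational function of $\rho_k$ with a finite limit, so it is eventually monotone and its increments are summable. The consensus conclusion of \cite{G20} thus survives in that case.

Next we measure the effect of averaging. Keep $\alpha_k=k/(k+1)$ from \eqref{eqn:Scalar}, and let $\theta_k=\theta\in(0,1]$ be constant, so that $\omega_k=\omega$. Take $\epsilon_k=k^{-\beta}$ with $0<\beta<1$, $\sigma_1=1$, and $\sigma_k=0$ for $k\ge2$. Then $H_n\asymp n^{-\beta}$. The numbers $w_{k,n}\epsilon_k=k^{1-\beta}/(n+1)$ increase with $k$, are at most $n^{-\beta}$, and are at least $n^{-\beta}/4$ for $k\ge n/2$. Theorem \ref{thm:Rate} gives:
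\begin{displaymath}
E_n\asymp\frac{n^{-\beta}}{\omega^{-1}(1/n)}.
\end{displaymath}
For $\theta=1$, this is $n^{1-\beta}$ in every space. For $\theta<1$ and $X=L^s$ with $1\le s<\infty$, it is $n^{1/\min(s,2)-\beta}$, because $\rho_X(t)\asymp t^{\min(s,2)}$ near zero \cite[Section 1.e]{LT79}. In the maximum norm, $\rho_X(t)=t$ and the order is again $n^{1-\beta}$.

Finally, Theorem \ref{thm:Criterion} shows that a vanishing amount of inertia removes the two-agent counter-example. This parallels the effect of constant averaging in \cite{Su07}.

\begin{corollary}
In \eqref{eqn:Model}, suppose there are at least two agents and every $s_i>0$. Let $\rho_k>0$ satisfy $\rho_k\to\infty$ and $\sum_k1/\rho_k=\infty$. Let $0<\lambda_k\le1/2$ satisfy $\lambda_k\rho_k\to\infty$. Then every sequence:
\begin{displaymath}
x_k=\lambda_kx_{k-1}+(1-\lambda_k)f_k(x_{k-1})
\end{displaymath}
converges to the consensus $x^*$.
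\end{corollary}
\begin{proof}
Use the inner product $x^{\mathsf T}\mathbf Dy$. The stochastic matrix $\mathbf D^{-1}\mathbf A$ is self-adjoint for it, and so has norm one. With $\mu=\min_is_i/\mathbf D_{ii}$, the map $f_k$ therefore has Lipschitz constant at most $\rho_k/(\rho_k+\mu)$. By \eqref{eqn:Relax}, the relaxed maps are admissible with:
\begin{displaymath}
1-\alpha_k=\frac{(1-\lambda_k)\mu}{\rho_k+\mu},\qquad1-\theta_k\ge\lambda_k.
\end{displaymath}
In particular, $\prod_k\alpha_k=0$. The fixed point is rational in $\rho_k$ and tends to $x^*$, so we may take $\epsilon_k=O(1/\rho_k)$. Since $\rho_X(t)\le t^2/2$, we have $\omega_k(\epsilon_k)\le\epsilon_k^2/(2\lambda_k)=o(1-\alpha_k)$. As $\sum_kw_{k,n}(1-\alpha_k)\le1$, condition \eqref{eqn:Criterion} follows.
\end{proof}

\section{Conclusions}
A vanishing product of contraction constants does not make orbits follow convergent fixed points. The fixed points must also converge quickly enough, and the required speed is set by the amount of averaging and the modulus of smoothness. Our upper bounds hold for all parameter sequences. The matching lower bounds in Theorems \ref{thm:Criterion} and \ref{thm:Rate} use the stated monotonicity assumptions, and they concern the worst sequence of fixed points obeying the given bounds. For an individual sequence of fixed points, we have given an exact criterion only under the original hypothesis \eqref{eqn:Quasi}.

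\appendix
\section{Computation of the Doubling Constant}\label{sec:Doubling}
The doubling property of $\rho_X$ is classical \cite{L63,LT79}. We check the constant in \eqref{eqn:Modulus}. Let $\norm b=1$ and $\norm v=t\le1/5$, and write $\Delta(y)=\norm{y+v}+\norm{y-v}-2\norm y$. Then:
\begin{displaymath}
\norm{b+2v}+\norm{b-2v}-2=\Delta(b+v)+2\Delta(b)+\Delta(b-v).
\end{displaymath}
Since $\norm{b\pm v}\ge4/5$, convexity of $\rho_X$ gives:
\begin{displaymath}
\Delta(b\pm v)\le\tfrac85\rho_X(\tfrac54t)\le\tfrac65\rho_X(t)+\tfrac25\rho_X(2t).
\end{displaymath}
Also $\Delta(b)\le2\rho_X(t)$. Taking the supremum, $2\rho_X(2t)\le\frac{32}5\rho_X(t)+\frac45\rho_X(2t)$, so $\rho_X(2t)\le\frac{16}3\rho_X(t)$. For $t\ge1/5$, we have $\rho_X(t)\ge5t\rho_X(1/5)\ge t/11$, and hence $\rho_X(2t)\le2t\le22\rho_X(t)$.

\end{document}
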